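# Heteroskedasticity and Autocorrelation Robust Inference for Nonstationary φ-Mixing Arrays under the Lindeberg Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonstationary φ-mixing arrays, Lindeberg's condition suffices for the central limit theorem. The theory of heteroskedasticity and autocorrelation consistent (HAC) estimation asks for considerably more before the sum can be studentized. We close this gap with an estimator that replaces the weighted sum of lags by a partial sum clipped at a threshold. Given a bound on the mixing coefficients, which may tend to zero arbitrarily slowly, it is ratio-consistent for the long-run variance of every φ-mixing array satisfying Lindeberg's condition. No smoothness over time, higher moments or growth rate of the variance is needed. For uniformly bounded arrays of length $T$ whose sum has variance at least $v$, the minimax relative error has an order that depends on $v$ and not on $T$. It is $v^{-1/2}$ under $q$-dependence and $v^{-(2r+1)/(4r+4)}$ over a class whose predictability decays at polynomial rate $r$. Clipped-sum estimators attain both rates. In contrast, no quadratic form with nonrandom weights is uniformly consistent when $v=O(T^{1/5})$, even under 1-dependence. This includes all HAC and double kernel HAC estimators with predetermined bandwidths. Under the mixing and Lindeberg conditions, the resulting test of a zero mean is asymptotically exact. It is consistent against time-varying means of one sign, however large, whose total dominates both the noise and each single term.

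## 1 Introduction

Heteroskedasticity and autocorrelation robust (HAR) inference rests on two results about a sum $S_T=\sum_{t=1}^TV_t$, where typically $V_t=x_te_t$ is the product of a regressor and a disturbance. One is a central limit theorem (CLT). The other is the consistency of an estimator of the long-run variance (LRV) $J_T=\mathrm{Var}(S_T)/T$. Casini (2021a) argued that the second needs rethinking when the data are nonstationary. He introduced Segmented Locally Stationary (SLS) processes, whose spectrum evolves smoothly between finitely many breaks, and a double kernel (DK-HAC) estimator that smooths over time as well as over lags.

His analysis raises three questions. How much nonstationarity is compatible with estimating the LRV? How accurately can it then be estimated? Is localization in time ever necessary? We answer them without imposing any structure on how the moments change over time.

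The difficulty appears in a simple example. Let

$$V_t=\eta_t-\eta_{t-1}+\mathbf 1\{t\in I\}\,\varepsilon_t, \tag{1.1}$$

where the shocks are bounded, mean-zero and i.i.d., and $I$ is an unknown interval. This is the growth rate of a series that receives transitory shocks throughout and permanent shocks during one episode. The CLT holds as soon as $|I|\to\infty$. A lag window must be long to cancel the transitory part over the whole sample. It must also be short relative to $|I|$ to average the permanent part. The two requirements can be incompatible.

Our estimator lets the data decide when the past is forgotten. In its simplest form it is

$$\widehat J_T=\frac1T\sum_{t=1}^T\big(V_t^2+2V_tZ_{t-1}\big),\qquad Z_t=\max\{-\delta,\min\{\delta,\,Z_{t-1}+V_t\}\},\qquad Z_0=0 .$$

The linear recursion $Z_t=\lambda(Z_{t-1}+V_t)$ would give a HAC estimator with an exponential kernel. Replacing discounting by clipping has four consequences.

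1. *Studentization under the conditions of the CLT.* Given any bound $\varphi(k)\to0$ on the φ-mixing coefficients, a data-dependent $\delta$ yields $\widehat J_T/J_T\to1$ in probability for every array satisfying Lindeberg's condition (Theorem 5.1). This is our main result. Beyond φ-mixing, consistency holds under any martingale approximation whose error is small relative to $\delta$ (Theorem 3.1).

2. *Minimax rates.* For the classes of bounded, weakly dependent arrays defined in Section 4, the effective sample size is $\mathrm{Var}(S_T)$. We find the minimax relative error up to constants and show that clipped-sum estimators attain it (Theorem 4.2).

3. *Failure of quadratic estimators.* No quadratic form with nonrandom weights has these properties. All of them fail on arrays of the form (1.1) when $\mathrm{Var}(S_T)=O(T^{1/5})$. Positive semidefinite ones already fail when $\mathrm{Var}(S_T)=O(T^{1/3})$ (Theorem 4.3). Predetermined smoothing over time is therefore not enough.

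4. *Power against large alternatives.* Under the conditions of the main result, the test of a zero mean is consistent against time-varying means of one sign whose total dominates both the noise and each single term. There is no upper bound on their size (Theorem 6.1).

### Comparison to Existing Literature

Newey and West (1987), Andrews (1991), Hansen (1992) and de Jong and Davidson (2000) prove consistency of kernel estimators for heterogeneous data. Casini (2021a) and Casini and Perron (2021) do so for DK-HAC estimators. These results require rates of decay for the dependence. They control $\widehat J_T-J_T$ on a scale at least as large as the average variance of $V_t$, so they justify studentization only if $J_T$ is not negligible on that scale. Peligrad and Shao (1995) allow very slow mixing but assume stationarity. Realized kernels (Barndorff-Nielsen et al., 2008) handle a dominant transitory component when the permanent one is spread over the sample.

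Limit theory for sums has long done without such conditions; see Dobrushin (1956), Utev (1990) and Janson (2021). Dolgopyat and Hafouta (2023) obtain Berry–Esseen bounds for uniformly elliptic Markov chains in terms of $\mathrm{Var}(S_T)$ alone. For studentized means of nonstationary φ-mixing sequences, however, the recent bounds of Williams and Hafouta (2026, Section 5.6) assume linear growth of the variance and polynomial mixing. For independent arrays, Raikov's (1938) theorem shows that Lindeberg's condition makes $\sum V_t^2$ ratio-consistent. We know of no earlier counterpart for dependent nonstationary arrays.

Other approaches forgo consistency. Fixed-$b$ statistics lose their pivotal limit under nonstationarity (Casini, 2021b), and the test of Ibragimov and Müller (2010) is in general conservative. Müller (2007) shows that an invariance principle without a rate cannot deliver a universally consistent estimator. Corollary 3.1 shows that any known rate is enough, even when the clock in which the principle holds is unknown.

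### Related Work

The clipping map is the stop operator of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989), also known as the two-sided Skorokhod map. The total amount clipped is essentially the truncated variation of the path. Łochowski and Miłoś (2013) show that truncated variation, multiplied by the threshold, converges to the quadratic variation of a continuous semimartingale. Theorem 3.1 is a discrete, perturbed version of that fact. Measuring variation through level crossings also appears in Cho and Frees (1988) and Karandikar (1995). We use Gordin's (1969) martingale approximation, and Lemma A.2 follows Hoffmann-Jørgensen (1974) and Peligrad (1985). Our contributions are the use of clipping for LRV estimation, the delay that reduces its bias, and the results of Sections 4–6.

Section 2 describes the setting and the estimator. Section 3 treats consistency under a martingale approximation, and Section 4 derives the optimal rates. Section 5 considers data-dependent thresholds and contains the main theorem. Section 6 covers tests and Section 7 concludes. All proofs are in the Appendix.

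## 2 The Statistical Environment

Let $V_t=V_{t,T}$, $t=1,\dots,T$, be a mean-zero, square-integrable array, scalar until Section 6. Write

$$S_t=\sum_{s\le t}V_s,\qquad \sigma_T^2=\mathrm{Var}(S_T)=TJ_T>0 .$$

The sequence $J_T$ may vanish, diverge or oscillate, so the relevant property of an estimator is $\widehat J_T/J_T\to1$. We observe $\widehat V_t$, for example $x_t\widehat e_t$, with partial sums $\widehat S_t$. Put $\widehat V^*=\max_t|\widehat V_t|$ and $\widehat S^*=\max_t|\widehat S_t|$.

Conditioning on $\mathscr F_t=\sigma(V_1,\dots,V_t)$ is denoted by $\mathbb E_t$ and $\mathbb P_t$, with $\mathscr F_0$ trivial. The $L^p$ norm is $\|\cdot\|_p$.

### 2.1 Nonstationary Arrays

Let $\varphi_T(k)$ be the supremum of $|\mathbb P(F'\mid F)-\mathbb P(F')|$ over all $t$, all $F\in\mathscr F_t$ with $\mathbb P(F)>0$, and all $F'\in\sigma(V_s:s\ge t+k)$.

**Assumption 2.1.** (i) $\varphi_T(k)\le\varphi(k)$ for all $T$ and $k$, where $1\ge\varphi(k)\downarrow0$. (ii) For every $\epsilon>0$, $\sigma_T^{-2}\sum_t\mathbb E[V_t^2\mathbf 1\{|V_t|>\epsilon\sigma_T\}]\to0$.

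Utev (1990) proved the CLT under these conditions. They allow the distribution of $V_t$ to change at every date. We use part (ii) only through its consequence $\mathbb E\max_tV_t^2=o(\sigma_T^2)$.

**Assumption 2.2.** $\sum_t|\widehat V_t-V_t|=O_{\mathbb P}(\sigma_T)$ and $\max_t|\widehat V_t-V_t|=o_{\mathbb P}(\sigma_T)$.

This always holds for demeaned data, $\widehat V_t=V_t-S_T/T$. Regression residuals are treated in Section 6.

### 2.2 Clipped-Sum HAC Estimation

Let $\Pi_\delta(z)=\max\{-\delta,\min\{\delta,z\}\}$. For $x\in\mathbb R^T$, set $x_t=Z_t=0$ for $t\le0$ and $Z_t=\Pi_\delta(Z_{t-1}+x_t)$ for $t\ge1$. For a threshold $\delta>0$ and an integer delay $m\ge1$, define

$$H(x;\delta,m)=\sum_{t=1}^Tx_t^2+2\sum_{t=1}^Tx_t\Big(\sum_{k=1}^{m-1}x_{t-k}+Z_{t-m}\Big). \tag{2.1}$$

The estimator is $\widehat J_T(\delta,m)=H(\widehat V;\delta,m)/T$. We write $\widetilde J_T(\delta,m)$ when $V$ replaces $\widehat V$.

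Lags below $m$ receive full weight, and the more distant past enters through the clipped sum. Since $Z_t=\lambda_t(Z_{t-1}+x_t)$ for some $\lambda_t\in(0,1]$, the estimator with $m=1$ gives weight $\lambda_s\cdots\lambda_{t-1}$ to $x_sx_t$ for $s<t$. It thus has a random, time-varying lag window, which is long where the partial sums stay in a narrow band and short where they move quickly. The estimator with $m=1$ is nonnegative (Lemma A.1).

## 3 HAC Estimation under a Martingale Approximation

**Assumption 3.1.** On a suitable probability space, $\widehat S_t=M_t+R_t+A_t$ with $M_0=R_0=A_0=0$. Here $M$ is a martingale in some filtration, with differences $D_t$, such that $\mathbb EM_T^2=O(\sigma_T^2)$ and $\sum_tD_t^2/\sigma_T^2\overset{\mathbb P}{\to}1$.

The terms $R$ and $A$ need not be adapted. Define

$$\rho_T=\max_t\big(|D_t|+|R_t|+|A_t-A_{t-1}|\big),\qquad \|A\|_{\mathrm{TV}}=\sum_t|A_t-A_{t-1}| .$$

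**Theorem 3.1.** *Suppose Assumption 3.1 holds.*

*(i) Let $\delta_T>0$ be possibly random. If $\rho_T/\delta_T$, $\delta_T/\sigma_T$ and $\delta_T\|A\|_{\mathrm{TV}}/\sigma_T^2$ tend to zero in probability, then $\widehat J_T(\delta_T,1)/J_T\overset{\mathbb P}{\to}1$.*

*(ii) If $\rho_T=o_{\mathbb P}(\sigma_T)$ and $\|A\|_{\mathrm{TV}}=O_{\mathbb P}(\sigma_T)$, then $\widehat S^*/\sigma_T$ and $\sigma_T/\widehat S^*$ are both $O_{\mathbb P}(1)$.*

The term $R$ carries the serial dependence, and only its maximum matters. The term $A$ carries estimation error and any neglected mean, which is the low frequency contamination of Casini, Deng and Perron (2021).

**Corollary 3.1.** *Let $\ell_T\to\infty$ and $\ell_T\epsilon_T\to0$. Suppose Assumption 2.2 holds with $\max_t|\widehat V_t-V_t|=O_{\mathbb P}(\epsilon_T\sigma_T)$. Then $\widehat J_T(\widehat S^*/\ell_T,1)/J_T\overset{\mathbb P}{\to}1$ in each of the following cases.*

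*(i) There are a Brownian motion $\mathbb W$ and nonrandom $0=u_0\le\dots\le u_T=1$ such that $\max_t(|S_t-\sigma_T\mathbb W(u_t)|+|V_t|)=O_{\mathbb P}(\epsilon_T\sigma_T)$.*

*(ii) The array is Gaussian and $\epsilon_T=\sigma_T^{-1}\sqrt{\log T}\,\max_t\big(\|V_t\|_2+\|\mathbb E_t(S_T-S_t)\|_2\big)$.*

*(iii) $V_t=\sum_{k\ge0}a_{t,T}(k)\varepsilon_{t-k}$ with $\sum_k(k+1)\sup_{t,T}|a_{t,T}(k)|<\infty$. The $\varepsilon_t$ are i.i.d. with mean zero, unit variance and a finite moment of order $\nu>2$, and $\epsilon_T=T^{1/\nu}/\sigma_T$.*

Case (iii) covers causal linear SLS processes with such coefficients, and it needs no smoothness in $t$.

## 4 Optimal Rates and the Limits of Quadratic Estimators

In this section $|V_t|\le1$ and $V_t$ is observed. Define

$$D_t=\mathbb E_tS_T-\mathbb E_{t-1}S_T,\qquad \psi_m=\max_t\Big\|\mathbb E_t\sum_{u=t+m}^TV_u\Big\|_\infty .$$

For $r\ge0$, let $\mathcal P_r(T,v,B)$ be the class of laws of mean-zero arrays satisfying

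$$|V_t|\le1,\qquad \sigma_T^2\ge v,\qquad \psi_m\le Bm^{-r}\ \ (m\ge1),\qquad \mathrm{Var}\Big(\sum_tD_t^2\Big)\le B^2\sigma_T^2 .$$

By Lemma A.4, the last two conditions hold for some $B$ if $\varphi(k)=O(k^{-r-1})$ with $r>1$. Let $\mathcal D_q(T,v)$ be the class of mean-zero, $q$-dependent arrays with $|V_t|\le1$ and $\sigma_T^2\ge v$.

### 4.1 Minimax Rates

**Theorem 4.1.** *Suppose $|V_t|\le1$, $\psi_1\le B$ and $\mathrm{Var}(\sum_tD_t^2)\le B^2\sigma_T^2$, where $B\ge1$. For $2B\le\delta\le\sigma_T$ and $m\ge1$,*

$$\Big\|\frac{\widetilde J_T(\delta,m)}{J_T}-1\Big\|_2\le C_B\Big(\frac{\delta+\sqrt m}{\sigma_T}+\frac{\psi_m}{\delta}\Big),$$

*where $C_B$ depends only on $B$. If the array is $(m-1)$-dependent, then $\mathbb E\widetilde J_T(\delta,m)=J_T$.*

The sample size does not appear in this bound. The next result shows that the resulting rates cannot be improved.

**Theorem 4.2.** *Fix $r\ge0$, $B\ge7$ and $q\ge1$. Uniformly over $4\le v\le T$,*

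$$\inf_{\widehat J}\sup_{\mathcal P_r(T,v,B)}\|\widehat J/J_T-1\|_2\asymp v^{-\frac{2r+1}{4r+4}},\qquad \inf_{\widehat J}\sup_{\mathcal D_q(T,v)}\|\widehat J/J_T-1\|_2\asymp v^{-1/2},$$

*where the infima are over all estimators. For large $v$, the first rate is attained by $\widetilde J_T(\delta,\lceil\delta^2\rceil)$ with $\delta=v^{1/(4r+4)}$. The second is attained by $\widetilde J_T(\delta,q+1)$ with $\delta$ a constant depending on $q$.*

For $r=3/2$ and $v\asymp T$, the first rate is the familiar $T^{-2/5}$ of the Quadratic Spectral kernel. For bounded $v$ no estimator is uniformly consistent, so Lindeberg's condition cannot simply be dropped from Theorem 5.1 below.

### 4.2 Quadratic Estimators

With predetermined tuning parameters, kernel HAC, DK-HAC, orthogonal series and batch-means estimators all take the form $V'\mathbf AV/T$ with $\mathbf A$ nonrandom. This remains true after demeaning.

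**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. For $1\le v\le T/40$ and every nonrandom symmetric $T\times T$ matrix $\mathbf A$, some law in $\mathcal D_1(T,v)$ with $\sigma_T^2\le3v$ satisfies*

$$\mathbb P\Big(\Big|\frac{V'\mathbf AV}{\sigma_T^2}-1\Big|\ge c\min\{1,(T/v^5)^{1/8}\}\Big)\ge\frac1{144}. \tag{4.1}$$

*If $\mathbf A$ is positive semidefinite, the same statement holds with $(T/v^3)^{1/5}$ in place of $(T/v^5)^{1/8}$. Moreover, a single law satisfies (4.1) for all Toeplitz matrices $\mathbf A$ with unit diagonal.*

Whenever $v\to\infty$ and $v=o(T)$, quadratic estimators therefore miss the rate $v^{-1/2}$. By the last statement, a classical kernel estimator is not rescued by choosing its kernel and bandwidth with knowledge of the true law. The theorem does not cover random bandwidths.

## 5 Data-Dependent Thresholds

### 5.1 Implementation

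The threshold must be large relative to single observations and small relative to their sum. Both scales can be read from the data. Define

$$h(x)=\inf_{k\ge1}\{kx+\varphi(k)^{1/2}\}.$$

This function is nondecreasing and tends to zero as $x\downarrow0$. It satisfies $h(x)\ge x$ and $h(cx)\le\max\{1,c\}h(x)$. Choose a positive measurable function $\gamma$ such that

$$\gamma(x)\to0\quad\text{and}\quad h(x)/\gamma(x)\to0\qquad\text{as }x\downarrow0. \tag{5.1}$$

Set

$$\widehat\delta=\widehat S^*\,\gamma(\widehat V^*/\widehat S^*),\qquad \widehat J_T=\widehat J_T(\widehat\delta,1), \tag{5.2}$$

with $\widehat J_T=0$ if $\widehat S^*=0$. This estimator is nonnegative and scale equivariant, and it takes $O(T)$ operations.

The choice $\gamma=\sqrt h$ always satisfies (5.1). If $\varphi(k)=o(k^{-2})$, one may take $\gamma(x)=\sqrt x$, so that $\widehat\delta=(\widehat V^*\widehat S^*)^{1/2}$. The single choice $\gamma(x)=1/\log(e+1/x)$ works whenever $\varphi(k)=o((\log k)^{-2})$. Both claims follow by taking $k=\lceil\epsilon x^{-1/2}\rceil$ with $\epsilon$ small.

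### 5.2 Theoretical Results

**Theorem 5.1.** *Suppose Assumptions 2.1–2.2 hold and $\gamma$ satisfies (5.1). Then the estimator (5.2) satisfies*

$$\widehat J_T/J_T\overset{\mathbb P}{\to}1\qquad\text{and}\qquad S_T\big/\sqrt{T\widehat J_T}\overset{d}{\to}\mathscr N(0,1).$$

The proof truncates the array at a level that the residuals must exceed with high probability. The truncated sums stay uniformly close to a martingale. The part removed has little variance and controlled total variation, so Theorem 3.1 applies.

The optimal rate is also feasible when both the mean and the order of $\sigma_T$ are unknown.

**Theorem 5.2.** *Fix $r\ge0$ and $B\ge1$, and consider a sequence of laws in $\mathcal P_r(T,v_T,B)$ with $v_T\to\infty$. Let $\widehat V_t=V_t-S_T/T$, and let $\widehat\delta_r$ be the largest power of two not exceeding $\max\{1,\widehat S^*\}^{1/(2r+2)}$. Then*

$$\widehat J_T(\widehat\delta_r,\widehat\delta_r^{\,2})/J_T-1=O_{\mathbb P}\big((\sigma_T^2)^{-(2r+1)/(4r+4)}\big).$$

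## 6 Size and Power of HAR Tests

Consider least squares in the model $y_t=x_t'\beta_0+e_t$ with a fixed number of regressors and design matrix $X$. Let $V_t=x_te_t$ and $\widehat V_t=x_t\widehat e_t$. Write $\widehat J_T[\cdot]$ for (5.2) applied to a scalar series, and define the matrix estimator by

$$\widehat J_T^{(i,j)}=\tfrac12\big(\widehat J_T[\widehat V^{(i)}+\widehat V^{(j)}]-\widehat J_T[\widehat V^{(i)}]-\widehat J_T[\widehat V^{(j)}]\big).$$

**Corollary 6.1.** *Suppose the mean-zero vectors $V_t$ satisfy Assumption 2.1 with the Euclidean norm and $\sigma_T^2=\mathrm{tr}\,\mathrm{Var}(S_T)$. Suppose $Q_T^{-1}X'X\overset{\mathbb P}{\to}I$ for nonrandom $Q_T$, that $J_T$ and $Q_T$ are positive definite with bounded condition numbers, and that $\max_tx_t'(X'X)^{-1}x_t\overset{\mathbb P}{\to}0$. Then $J_T^{-1}\widehat J_T\overset{\mathbb P}{\to}I$. Under the null hypothesis, the Wald statistic for $d$ fixed, linearly independent linear restrictions, computed with $(X'X)^{-1}T\widehat J_T(X'X)^{-1}$, converges in distribution to $\chi^2_d$.*

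Casini (2021a) documents that the power of HAR tests can fall to zero as a time-varying alternative grows. To examine this, let $y_t=\mu_t+V_t$ be scalar with $\mu_t$ nonrandom, as for a loss differential in a forecast comparison. Compute (5.2) with the null imposed, $\widehat V_t=y_t$, and let $t_T=\sum_ty_t/(T\widehat J_T)^{1/2}$.

**Theorem 6.1.** *Suppose Assumption 2.1 and (5.1) hold, and let $\Delta_T=|\sum_t\mu_t|$.*

*(i) If $\sum_t|\mu_t|=O(\sigma_T)$, $\max_t|\mu_t|=o(\sigma_T)$ and $\sum_t\mu_t/\sigma_T\to c$, then $t_T\overset{d}{\to}\mathscr N(c,1)$.*

*(ii) If $\Delta_T/\sigma_T\to\infty$, $\sum_t|\mu_t|=O(\Delta_T)$ and $\max_t|\mu_t|=o(\Delta_T)$, then $|t_T|\overset{\mathbb P}{\to}\infty$.*

By (i), the test has the asymptotic size and local power of the test that uses the true $J_T$. Part (ii) covers a shift of any magnitude over any diverging number of dates, provided its total dominates $\sigma_T$.

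## 7 Conclusions

For φ-mixing arrays with a given bound on the mixing coefficients, Lindeberg's condition is enough for standard HAR inference. Over the bounded classes studied here, the attainable accuracy is governed by the variance of the sum. Neither conclusion can be reached with a nonrandom lag window, even one that varies over time.

The rate results are restricted to bounded arrays, and Theorem 5.2 takes $r$ as known. The results on tests are first-order. We make no claim about finite-sample size under strong persistence.

## Appendix: Proofs

We write $\sigma=\sigma_T$. Constants $C$ may change from line to line and never depend on $T$. We use three standard results.

**(F1)** If $Y$ is measurable with respect to $\sigma(V_s:s\ge t+k)$, then $|\mathbb E_tY-\mathbb EY|\le2\varphi(k)\|Y\|_\infty$ a.s. The correlation of $Y$ with any $\mathscr F_t$-measurable variable is at most $2\varphi(k)^{1/2}$ in absolute value (Ibragimov, 1962). Truncating $Y$ at level $c/\varphi(k)^{1/2}$ shows that

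$$\mathbb E_tY^2\le c^2\ \text{a.s.}\quad\Longrightarrow\quad|\mathbb E_tY-\mathbb EY|\le4c\,\varphi(k)^{1/2}\ \text{a.s.} \tag{A.1}$$

**(F2)** If a martingale difference array satisfies $\max_t|d_t|\overset{\mathbb P}{\to}0$, $\mathbb E\max_td_t^2=O(1)$ and $\sum_td_t^2\overset{\mathbb P}{\to}1$, then $\sum_td_t\overset{d}{\to}\mathscr N(0,1)$ (McLeish, 1974, Theorem 2.3).

**(F3)** A polynomial $f$ of degree at most two in independent symmetric signs satisfies $\|f\|_4\le3\|f\|_2$ (Bonami, 1970). By the Paley–Zygmund inequality, $\mathbb P(|f|\ge\|f\|_2/2)\ge1/144$.

### A.1 Preliminary Lemmas

For $x\in\mathbb R^T$ with partial sums $s_t$, let $g_t=Z_{t-1}+x_t-Z_t$ be the amount clipped at date $t$. Put

$$G_t=\sum_{u\le t}g_u=s_t-Z_t,\qquad N_\delta(x)=\sum_t|g_t|,\qquad t'=\min\{t+m-1,T\}.$$

All these sequences vanish at nonpositive dates.

**Lemma A.1.** *(i) We have $|g_t|\le|x_t|$ and*

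$$H(x;\delta,m)=s_T^2-2\sum_tG_{t-m}x_t=Z_T^2+2\delta N_\delta(x)+\sum_tg_t^2+2\sum_tg_t(s_{t'}-s_t). \tag{A.2}$$

*In particular,*

$$2\delta N_\delta(x)\le H(x;\delta,1)\le\delta^2+\big(2\delta+\max_t|x_t|\big)N_\delta(x). \tag{A.3}$$

*(ii) $N_\delta(x)$ is nonincreasing in $\delta$. Let $\tilde x$ have partial sums $\tilde s_t$. If $s_t=\tilde s_t+R_t+A_t$ with $A_0=0$ and $\max_t|R_t|\le\rho<\delta$, then*

$$N_{\delta+\rho}(\tilde x)-\|A\|_{\mathrm{TV}}\le N_\delta(x)\le N_{\delta-\rho}(\tilde x)+\|A\|_{\mathrm{TV}}. \tag{A.4}$$

*(iii) If $D_t$ are the differences of a martingale $M$ with $M_0=0$, and $\delta$ is nonrandom, then $\|H(D;\delta,1)-\sum_tD_t^2\|_2\le2\delta\|M_T\|_2$.*

*Proof.* (i) The bound on $g_t$ holds because $|Z_{t-1}|\le\delta$. The bracket in (2.1) equals $s_{t-1}-G_{t-m}$, and $s_T^2=\sum x_t^2+2\sum x_ts_{t-1}$. This gives the first equality. Since $Z_tg_t=\delta|g_t|$,

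$$x_t^2+2x_tZ_{t-1}=(Z_t+g_t)^2-Z_{t-1}^2=Z_t^2-Z_{t-1}^2+2\delta|g_t|+g_t^2 .$$

Summing gives the second equality for $m=1$. For general $m$, use $\sum_t(G_{t-1}-G_{t-m})x_t=\sum_tg_t(s_{t'}-s_t)$.

(ii) Let $f_0=0$ and $|f_t-s_t|\le\delta$ for all $t$. The point $G_t$ is the projection of $G_{t-1}$ on $[s_t-\delta,s_t+\delta]$, and this interval contains $f_t$. Hence

$$|g_t|+|f_t-G_t|=|f_t-G_{t-1}|\le|f_t-f_{t-1}|+|f_{t-1}-G_{t-1}| .$$

Summing gives $N_\delta(x)\le\|f\|_{\mathrm{TV}}$, with equality for $f=G$. Thus $N_\delta(x)$ is the least total variation of a path that starts at zero and stays within $\delta$ of $s$. Monotonicity follows, and (A.4) follows by adding $A$ to, or subtracting it from, an optimal path.

(iii) The difference is $2\sum_tZ_{t-1}D_t$, a martingale transform with $|Z_{t-1}|\le\delta$. $\square$

In the next three lemmas, Assumption 2.1(i) holds and $\xi_t=f_{t,T}(V_t)$ for measurable functions $f_{t,T}$. We write $\xi^*=\max_t|\xi_t|$ and fix $k_0$ with $\varphi(k_0)\le10^{-3}$. Constants depend only on $\varphi$. Let $U_t=\max_{t<u\le T}|\xi_{t+1}+\dots+\xi_u|$, with $U_t=0$ for $t\ge T$.

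**Lemma A.2.** *If $\max_t\mathbb P(U_t>x_0)\le10^{-3}$, then $\mathbb E_tU_t^p\le C(x_0^p+\mathbb E_t\xi^{*p})$ for $p\in\{2,4\}$ and all $t$.*

*Proof.* Let $x\ge x_0$, and let $u$ be the first date at which $|\xi_{t+1}+\dots+\xi_u|>x$. If $k_0\xi^*\le x$, these partial sums stay within $2x$ of zero up to date $u+k_0-1$. Then $U_t>3x$ requires $U_{u+k_0-1}>x$. Given $\mathscr F_u$, that event has probability at most $10^{-3}+\varphi(k_0)$. Summing over the values of $u$ gives

$$\mathbb P_t(U_t>3x)\le\mathbb P_t(k_0\xi^*>x)+0.002\,\mathbb P_t(U_t>x).$$

Integrating against $px^{p-1}dx$ yields $3^{-p}\mathbb E_tU_t^p\le x_0^p+k_0^p\mathbb E_t\xi^{*p}+0.002\,\mathbb E_tU_t^p$. The last term can be absorbed, since $U_t\le T\xi^*$ and $3^{-4}>0.002$. $\square$

**Lemma A.3.** *If $\mathbb E\xi^{*2}=o(\tau_T^2)$ and $\sum_t\mathbb E|\xi_t|\le K\tau_T$ for a constant $K$, then $\mathrm{Var}(\sum_t\xi_t)=o(\tau_T^2)$.*

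*Proof.* Fix $n$. Split the sample into at most $n$ intervals $I_j$ such that $\sum_{t\in I_j}\mathbb E|\xi_t|\le K\tau_T/n+\mathbb E\xi^*$. Apply Lemma A.2 at date zero to $|\xi_t|\mathbf 1\{t\in I_j\}$, with $x_0$ given by Markov's inequality. This gives

$$\Big\|\sum_{t\in I_j}|\xi_t|\Big\|_2\le CK\tau_T/n+o(\tau_T).$$

Choose $k$ with $2\varphi(k)^{1/2}\le1/n$, and delete the first $k$ terms of each interval. The total changes by $o(\tau_T)$ in $L^2$. By (F1), the remaining interval sums have correlations at most $1/n$. Hence $\limsup\tau_T^{-2}\mathrm{Var}(\sum\xi_t)\le2n(CK/n)^2$. Let $n\to\infty$. $\square$

**Lemma A.4.** *Suppose $\mathbb E\xi_t=0$ and $|\xi_t|\le L$. Let $Y_t=\sum_{u>t}\xi_u$, $\pi_t=\mathbb E_tY_t$ and $M_t=\sum_{u\le t}\xi_u+\pi_t$. Then $M$ is a martingale with differences $D_t=\xi_t+\pi_t-\pi_{t-1}$.*

*(i) For any positive $\tau\ge\max\{L,\|Y_0\|_2\}$,*

$$\max_t(|\pi_t|+|D_t|)\le C\tau\,h(L/\tau)\ \text{a.s.},\qquad \mathrm{Var}\Big(\sum_tD_t^2\Big)\le C\tau^4h(L/\tau).$$

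*(ii) If $L=1$ and $\sum_kk\varphi(k)<\infty$, then $|\mathbb E_tY_{t+m-1}|\le2\sum_{k\ge m}\varphi(k)$ and $\mathrm{Var}(\sum_tD_t^2)\le C\,\mathbb EY_0^2$.*

*Proof.* We have $M_t=\mathbb E_tY_0$, so $M$ is a martingale. Put $W_t=\mathbb E_t\sum_{u>t}D_u^2=\mathbb E_tY_t^2-\pi_t^2$. Then

$$\begin{aligned}\mathrm{Var}\Big(\sum_tD_t^2\Big)&=\sum_t\mathrm{Var}(D_t^2)+2\sum_t\mathbb E[D_t^2(W_t-\mathbb EW_t)]\\&\le\big(\max_t\|D_t\|_\infty^2+2\max_t\|W_t-\mathbb EW_t\|_\infty\big)\,\mathbb EY_0^2 .\end{aligned} \tag{A.5}$$

(i) The variables $\sum_{u\le t}\xi_u$ and $Y_{t+k_0-1}$ have correlation at most $1/2$ in absolute value, and their sum is within $k_0L$ of $Y_0$. Hence $\|Y_{t+k_0-1}\|_2^2\le2(\|Y_0\|_2+k_0L)^2$, and so $\max_t\|Y_t\|_2\le C\tau$.

Take $x\ge k_0L$ with $\max_t\mathbb P(|Y_t|>x)\le1/4$. Suppose $|\xi_{t+1}+\dots+\xi_u|$ first exceeds $3x$ at date $u$. Given $\mathscr F_u$, we have $|Y_{u+k_0-1}|\le x$ with probability at least $1/2$, and in that case $|Y_t|>x$. Therefore

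$$\mathbb P(U_t>3x)\le2\mathbb P(|Y_t|>x)\le C\tau^2/x^2 .$$

Lemma A.2 now applies with $x_0=C\tau$. It gives $\mathbb E_tY_u^4\le C\tau^4$ a.s. for all $u\ge t$.

Fix $k\ge1$ and let $Y=Y_{t+k-1}$, so that $|Y_t-Y|\le kL$. By (A.1),

$$|\mathbb E_tY|\le C\tau\varphi(k)^{1/2},\qquad|\mathbb E_tY^2-\mathbb EY^2|\le C\tau^2\varphi(k)^{1/2}.$$

Also $\mathbb E_t|Y_t^2-Y^2|\le CkL\tau$. Taking the infimum over $k$ gives

$$|\pi_t|\le C\tau h(L/\tau),\qquad|\mathbb E_tY_t^2-\mathbb EY_t^2|\le C\tau^2h(L/\tau).$$

Since $L/\tau\le h(L/\tau)\le2$, we obtain $|D_t|\le C\tau h(L/\tau)$ and $|W_t-\mathbb EW_t|\le C\tau^2h(L/\tau)$. Now use (A.5).

(ii) The first bound follows from (F1), and it shows that $\pi_t$ and $D_t$ are bounded. For $t<s\le u$, applying (F1) at date $t$ or at date $s$ gives

$$|\mathbb E_t\xi_s\xi_u-\mathbb E\xi_s\xi_u|\le4\varphi(\max\{s-t,u-s\}).$$

Hence $|\mathbb E_tY_t^2-\mathbb EY_t^2|\le16\sum_kk\varphi(k)$, and (A.5) applies. $\square$

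### A.2 Proofs of the Results of Section 3

*Proof of Theorem 3.1.* (i) Fix small $\epsilon,\eta>0$, and let $d_j=\eta\sigma(1+\epsilon)^{-j}$ for $j\ge0$. By Lemma A.1(iii), Chebyshev's inequality and a geometric sum, the event

$$\sup_j|H(D;d_j,1)-\sigma^2|\le2\epsilon\sigma^2,\qquad\rho_T\le\epsilon\delta_T,\qquad(1+\epsilon)\delta_T\le\eta\sigma$$

has probability at least $1-C_\epsilon\eta^2-o(1)$. On this event, choose grid points

$$d^-\in\Big[\frac{1-\epsilon}{1+\epsilon}\delta_T,\,(1-\epsilon)\delta_T\Big],\qquad d^+\in\big[(1+\epsilon)\delta_T,\,(1+\epsilon)^2\delta_T\big].$$

Then (A.3), (A.4) and monotonicity give

$$\frac{(1-2\epsilon-\eta^2)\sigma^2}{2d^++\epsilon\delta_T}-\|A\|_{\mathrm{TV}}\le N_{\delta_T}(\widehat V)\le\frac{(1+2\epsilon)\sigma^2}{2d^-}+\|A\|_{\mathrm{TV}} .$$

Multiply by $2\delta_T/\sigma^2$. Let $T\to\infty$, then $\eta\to0$, then $\epsilon\to0$. This shows that $2\delta_TN_{\delta_T}(\widehat V)/\sigma^2\overset{\mathbb P}{\to}1$. Since $\widehat V^*\le2\rho_T=o_{\mathbb P}(\delta_T)$, the claim follows from (A.3).

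(ii) Doob's inequality gives $\widehat S^*=O_{\mathbb P}(\sigma)$. Suppose that $\mathbb P(\widehat S^*\le\epsilon_T\sigma)$ stays away from zero along a subsequence, for some $\epsilon_T\to0$. Enlarge $\epsilon_T$ so that $\rho_T=o_{\mathbb P}(\epsilon_T\sigma)$, and take $\delta_T=\epsilon_T\sigma$. On that event nothing is clipped, so $H(\widehat V;\delta_T,1)=\widehat S_T^2\le\epsilon_T^2\sigma^2$. This contradicts (i). $\square$

*Proof of Corollary 3.1.* Take $A_t=\widehat S_t-S_t$. By the two parts of Theorem 3.1, it suffices to verify Assumption 3.1 with $\rho_T=O_{\mathbb P}(\epsilon_T\sigma)$.

In case (i), take $M_t=\sigma\mathbb W(u_t)$. Then $\max_t|D_t|=O_{\mathbb P}(\epsilon_T\sigma)$, which forces $\max_t(u_t-u_{t-1})\to0$. Hence $\mathrm{Var}(\sum D_t^2)=o(\sigma^4)$.

In case (ii), take $M_t=\mathbb E_tS_T$. The $D_t$ are independent Gaussians whose variances sum to $\sigma^2$ and are uniformly $o(\sigma^2)$. The bound on $\rho_T$ is the usual bound for a Gaussian maximum.

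In case (iii), let $c_s=\sum_{u=s}^Ta_{u,T}(u-s)$, $M_t=\sum_{s=1}^tc_s\varepsilon_s$ and $\pi_t=\mathbb E(S_T-S_t\mid\varepsilon_s,\,s\le t)$. Then $S_t=M_t+\pi_0-\pi_t$, and $|c_s|$ and $\|\pi_t\|_\nu$ are uniformly bounded. Thus $\rho_T=O_{\mathbb P}(T^{1/\nu})$ and $\sum c_s^2=\sigma^2+O(1)\to\infty$. The weak law for weighted i.i.d. sums gives $\sum c_s^2\varepsilon_s^2/\sigma^2\overset{\mathbb P}{\to}1$. $\square$

### A.3 Proofs of the Results of Section 4

*Proof of Theorem 4.1.* Under $(m-1)$-dependence, $\mathbb E(G_{t-m}V_t)=0$. Unbiasedness then follows from (A.2).

For the bound, let $\pi_t=\mathbb E_t(S_T-S_t)$ and $M_t=S_t+\pi_t$, both zero for $t\le0$. Then $|\pi_t|\le B$ and $|D_t|\le3B$. Write $N=N_\delta(V)$. By (A.3) and (A.4), $\delta N\le H(D;\delta/2,1)$. Lemma A.1(iii) therefore gives

$$\|N\|_2\le(\sigma^2+B\sigma+\delta\sigma)/\delta\le3\sigma^2/\delta. \tag{A.6}$$

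We have $\sum_tG_{t-m}V_t=\sum_tg_t(S_T-S_{t'})$ and $S_T-S_{t'}=M_T-M_{t'}+\pi_{t'}$. Also $S_T^2=\sum D_t^2+2\sum M_{t-1}D_t$. Substituting in (A.2) yields

$$H(V;\delta,m)-\sum_tD_t^2=2\sum_t(M_{t-1}-M_{t-m})D_t+2\sum_t(\pi_{t-m}+Z_{t-m})D_t-2\sum_tg_t\pi_{t'} .$$

The first two sums on the right are martingale transforms. The first has second moment at most $9B^2\sum_t\mathbb E(M_{t-1}-M_{t-m})^2\le9B^2m\sigma^2$. The second has second moment at most $(B+\delta)^2\sigma^2$.

In the third sum, write $g_t\pi_{t'}=g_t\mathbb E_t\pi_{t'}+\zeta_t$. Since $|\mathbb E_t\pi_{t'}|\le\psi_m$, the first terms total at most $\psi_mN$ in absolute value. Each $\zeta_t$ is $\mathscr F_{t'}$-measurable with $\mathbb E_t\zeta_t=0$, so $\zeta_t$ and $\zeta_u$ are uncorrelated when $|t-u|\ge m$. Moreover $\zeta_t^2\le4B^2|g_t|$, because $|g_t|\le1$. Hence $\mathbb E(\sum\zeta_t)^2\le8B^2m\,\mathbb EN$.

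Combining these bounds with (A.6) and $\|\sum D_t^2-\sigma^2\|_2\le B\sigma$ proves the theorem. $\square$

*Proof of Theorem 4.2.* For large $v$, the upper bounds follow from Theorem 4.1. For $\mathcal D_q$, its hypotheses hold with some $B=B_q$ by Lemma A.4(ii), and $\psi_{q+1}=0$. For bounded $v$, the estimator zero suffices.

For the lower bounds, set

$$n=\lceil v\rceil,\qquad\ell=\lfloor n^{1/(2r+2)}\rfloor,\qquad\theta=2^{-r}n^{-1/2},\qquad k=\lfloor n/(2\ell)\rfloor .$$

Then $n/4\le k\ell\le n/2$ and $\ell\theta\le(2\ell)^{-r}\le1$. Under $\mathbb P^0$, let $V_1,\dots,V_n$ be independent symmetric signs and let the other $V_t$ be zero. This law lies in both classes and has $\sigma_0^2=n$.

To obtain $\mathbb P^1$, divide the first $2k\ell$ dates into $k$ independent pairs of consecutive blocks of length $\ell$. The first block of a pair consists of independent symmetric signs, with sum $Y$ and $s=\mathrm{sgn}(Y)$. Given that block, the second consists of independent signs with mean $\theta s$ and sum $Y'$. The remaining dates are unchanged. All means are zero by symmetry.

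We have $\mathbb EY'^2\ge\ell$ and $\mathbb EYY'=\ell\theta\,\mathbb E|Y|\ge\ell\theta\sqrt{\ell/3}$, using Hölder's inequality and $\mathbb EY^4\le3\ell^2$. Hence

$$\sigma_1^2/\sigma_0^2\ge1+\epsilon,\qquad\epsilon=\tfrac12\theta\sqrt{\ell/3}\asymp v^{-(2r+1)/(4r+4)} .$$

We check that $\mathbb P^1\in\mathcal P_r(T,v,B)$. For $m\ge2\ell$ we have $\psi_m=0$, and otherwise $\psi_m\le\ell\theta\le m^{-r}$. In a first block, $D_t=V_t+\ell\theta d_t$ with $d_t=\mathbb E_ts-\mathbb E_{t-1}s$. In a second block, $D_t=V_t-\theta s$. So the contribution of a pair to $\sum D_t^2$ differs from $2\ell$ by at most $2(\ell\sum d_t^2)^{1/2}+\sum d_t^2+3$. Here $\mathbb E\sum d_t^2\le1$ and

$$\mathbb E\Big(\sum_td_t^2\Big)^2\le2\,\mathbb E\sum_td_t^2\,\mathbb E_t\sum_{u\ge t}d_u^2\le10 .$$

The contribution therefore has variance at most $81\ell$. By independence of the pairs, $\mathrm{Var}(\sum D_t^2)\le81k\ell\le49\sigma_1^2$.

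The likelihood ratio has second moment at most $(1+\theta^2)^{k\ell}\le e^{1/2}$ under $\mathbb P^0$. So the total variation distance between the two laws is at most $1/2$. The events $\{|T\widehat J/\sigma_i^2-1|<\epsilon/3\}$, $i=0,1$, are disjoint. Under one of the two laws, the relative error is thus at least $\epsilon/3$ with probability at least $1/4$.

For $\mathcal D_q$, use the same argument with $\ell=1$ and $\theta=n^{-1/2}$, which makes $\mathbb P^1$ 1-dependent. $\square$

*Proof of Theorem 4.3.* Let $\ell\le\lceil18v\rceil$ be a positive integer, chosen below. Let $n$ be the least multiple of $\ell$ that is at least $\lceil18v\rceil$, so that $18v\le n\le38v$. Divide the first $T_0=n\lfloor T/n\rfloor\ge T/2$ dates into intervals $I$ of length $n$. Divide each $I$ into intervals $F$ of length $\ell$.

Let $\varepsilon_1,\dots,\varepsilon_T,\eta_1,\dots,\eta_{T-1}$ be independent, each the average of two independent symmetric signs. Set $\eta_0=\eta_T=0$. Consider the finitely many laws

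$$V_t=\tfrac13\big\{\mathbf 1\{t\in I\}\varepsilon_t+\lambda(\eta_t-\eta_{t-1})\big\},\qquad\lambda\in\{0,1\}.$$

They lie in $\mathcal D_1(T,v)$ and have $\sigma^2=n/18$. Let $\varrho$ be the largest value of $\|V'\mathbf AV/\sigma^2-1\|_2$ among them. By (F3), it suffices to bound $\varrho$ from below.

Define the $(T-1)\times(T-1)$ matrix

$$\mathbf B_{ij}=\mathbf A_{ij}-\mathbf A_{i+1,j}-\mathbf A_{i,j+1}+\mathbf A_{i+1,j+1}.$$

Subscripts $I$ and $F$ denote principal submatrices, and $\|\cdot\|$ is the Frobenius norm. For $\lambda=1$, the variable $9V'\mathbf AV$ is the sum of $\varepsilon_I'\mathbf A_I\varepsilon_I$, $\eta'\mathbf B\eta$ and a bilinear term, and these three are uncorrelated. A symmetric quadratic form in our variables has mean equal to half its trace, and variance at least a quarter of its squared Frobenius norm. Since $9\sigma^2=n/2$, comparing means and variances for $\lambda=0$ and $\lambda=1$ gives, for every $I$,

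$$\mathrm{tr}\,\mathbf A_I\ge(1-\varrho)n,\qquad\|\mathbf A_I\|\le\varrho n,\qquad\|\mathbf B\|\le\varrho n,\qquad\mathrm{tr}\,\mathbf B\le2\varrho n. \tag{A.7}$$

For $s<t$ in $F$,

$$\mathbf A_{ss}+\mathbf A_{tt}-2\mathbf A_{st}=\sum_{i,j=s}^{t-1}\mathbf B_{ij}\le\ell\,\|\mathbf B_F\|_{\mathrm{op}} .$$

Averaging over all $s,t\in F$ gives

$$\ell^{-1}\mathrm{tr}\,\mathbf A_F\le\ell^{-1}\|\mathbf A_F\|+\tfrac12\ell\,\|\mathbf B_F\|_{\mathrm{op}} .$$

Now average over the $T_0/\ell$ intervals $F$. The left side becomes at least $1-\varrho$. By (A.7) and the Cauchy–Schwarz inequality, the average of $\|\mathbf A_F\|$ is at most $\varrho\sqrt{n\ell}$, and that of $\|\mathbf B_F\|_{\mathrm{op}}$ is at most $\varrho n\sqrt{\ell/T_0}$. Therefore

$$1\le C\varrho\big(\sqrt{v/\ell}+v\ell^{3/2}T^{-1/2}\big).$$

Take $\ell=\min\{\lceil18v\rceil,\lfloor(T/v)^{1/4}\rfloor\}$. The second term is then at most the first, so $\varrho\ge c\sqrt{\ell/v}$. This proves (4.1).

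If $\mathbf A$ is positive semidefinite, so is $\mathbf B$. The average of $\|\mathbf B_F\|_{\mathrm{op}}$ is then at most $(\ell/T_0)\,\mathrm{tr}\,\mathbf B$, which gives $1\le C\varrho(\sqrt{v/\ell}+v\ell^2/T)$. Take $\ell=\min\{\lceil18v\rceil,\lfloor(T^2/v)^{1/5}\rfloor\}$ and conclude in the same way.

Finally, let $\mathbf A$ be Toeplitz with unit diagonal. Then $\mathrm{tr}\,\mathbf A_I=n$ and $\|\mathbf A_I\|$ does not depend on $I$. The first three bounds in (A.7) thus hold with $\varrho$ computed under the single law in which $\lambda=1$ and $I$ is the first interval. Only these three were used for (4.1). $\square$

### A.4 Proofs of the Results of Section 5

*Proof of Theorem 5.1.* **Step 1: truncation.** We have $\sum_t\mathbb E|V_t|/\sigma\to\infty$, since otherwise Lemma A.3 would give $\sigma^2=o(\sigma^2)$ along a subsequence. Fix $K\ge1$. By continuity, for large $T$ there is $L>0$ with

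$$\sum_t\mathbb E(|V_t|-L)_+=K\sigma .$$

Put $V_t''=V_t-\Pi_L(V_t)$ and $V_t'=\Pi_L(V_t)-\mathbb E\Pi_L(V_t)$, so that $V_t=V_t'+V_t''-\mathbb EV_t''$. Lemma A.3, applied to $V_t''$ and to $|V_t''|$, gives

$$\mathrm{Var}\Big(\sum_tV_t''\Big)=o(\sigma^2),\qquad\sum_t|V_t''|/\sigma-K\overset{\mathbb P}{\to}0. \tag{A.8}$$

The first relation implies $\mathrm{Var}(\sum V_t')/\sigma^2\to1$. The second implies $\mathbb P(\max_t|V_t|>L)\to1$, and so $L=o(\sigma)$.

**Step 2: martingale approximation.** Apply Lemma A.4(i) to $V_t'$, with bound $2L$ and $\tau=2\sigma$. Assumption 3.1 then holds with $R_t=-\pi_t$ and $A_t=\sum_{s\le t}(\widehat V_s-V_s')$. Moreover,

$$\rho_T\le C\sigma h(L/\sigma)+\widehat V^*,\qquad\|A\|_{\mathrm{TV}}=O_{\mathbb P}(K\sigma). \tag{A.9}$$

Take $K=1$ first. Since $S_T=M_T+o_{\mathbb P}(\sigma)$, (F2) gives $S_T/\sigma\overset{d}{\to}\mathscr N(0,1)$, which recovers Utev's result in this setting. Since $\widehat V^*=o_{\mathbb P}(\sigma)$, Theorem 3.1(ii) shows that $\widehat S^*$ is of exact order $\sigma$ in probability. Hence $\widehat x=\widehat V^*/\widehat S^*\overset{\mathbb P}{\to}0$ and $\widehat\delta/\sigma\overset{\mathbb P}{\to}0$.

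**Step 3: the threshold is large enough.** By a diagonal argument, let $K=K_T\to\infty$ so slowly that Step 1 remains valid and $K_T\widehat\delta/\sigma\overset{\mathbb P}{\to}0$. Assumption 3.1 and (A.9) continue to hold, and $\widehat\delta\|A\|_{\mathrm{TV}}=o_{\mathbb P}(\sigma^2)$.

If $\widehat V^*\le L$, then $|\widehat V_t-V_t|\ge|V_t''|$ for every $t$. By (A.8), this would give $\sum_t|\widehat V_t-V_t|\ge(K_T+o_{\mathbb P}(1))\sigma$. Assumption 2.2 therefore implies $\mathbb P(\widehat V^*>L)\to1$. On that event, (A.9) and the properties of $h$ give

$$\rho_T\le C\sigma h(\widehat V^*/\sigma)\le C\max\{\sigma,\widehat S^*\}\,h(\widehat x)=O_{\mathbb P}(1)\,\widehat\delta\,\frac{h(\widehat x)}{\gamma(\widehat x)}=o_{\mathbb P}(\widehat\delta). \tag{A.10}$$

Theorem 3.1(i) yields ratio consistency, and Slutsky's lemma completes the proof. $\square$

*Proof of Theorem 5.2.* Assumption 3.1 holds with $M_t=\mathbb E_tS_T$, $A_t=-tS_T/T$ and $\rho_T=O(1)$. By Theorem 3.1(ii), with probability arbitrarily close to one, $\widehat\delta_r$ takes one of a bounded number of nonrandom values $\delta\asymp\sigma^{1/(2r+2)}$. Fix such a value and let $m=\delta^2$. Theorem 4.1 gives $H(V;\delta,m)-\sigma^2=O_{\mathbb P}(\delta\sigma)$. It remains to show that demeaning changes $H$ by $O_{\mathbb P}(\delta\sigma)$.

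Let $Z_t(c)$, $g_t(c)$ and $H(c)$ be computed from the series $V_t+c$. Both $\Pi_\delta(z)$ and $z-\Pi_\delta(z)$ are nondecreasing in $z$. By induction, $Z_t(c)$ and $g_t(c)$ are nondecreasing in $c$. Put $c_0=K\sigma/T$ and $w_t=g_t(c_0)-g_t(-c_0)$. The $w_t$ are nonnegative and adapted, and

$$\sum_tw_t=2Tc_0-\{Z_T(c_0)-Z_T(-c_0)\}\le2K\sigma .$$

For $|c|\le\min\{c_0,1\}$ we have $|g_t(c)-g_t(0)|\le w_t$. The second formula in (A.2) then gives

$$|H(c)-H(0)|\le\delta^2+(2\delta+3)\,2K\sigma+2\sum_tw_t|S_{t'}-S_t|+2mc_0\big(N_\delta(V)+2K\sigma\big).$$

Since $\mathbb E_t|S_{t'}-S_t|\le3B\sqrt m+2B$, the third term has expectation $O(\delta\sigma)$. Since $\sigma^2\le9B^2T$, we have $c_0=O(1/\sigma)$, so the last term is $O_{\mathbb P}(\delta\sigma)$ by (A.6). Finally, $|S_T/T|\le\min\{c_0,1\}$ with probability at least $1-K^{-2}$. $\square$

### A.5 Proofs of the Results of Section 6

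*Proof of Corollary 6.1.* We have $\widehat V_t-V_t=-x_tx_t'(X'X)^{-1}S_T$. Its norm is at most the product of $|S_T|$, the condition number of $X'X$ and the leverage $x_t'(X'X)^{-1}x_t$. The leverages sum to the number of regressors, and their maximum is $o_{\mathbb P}(1)$. For fixed $a\ne0$ we have $\mathrm{Var}(a'S_T)\asymp\sigma^2$, so $a'V_t$ and $a'\widehat V_t$ satisfy Assumptions 2.1–2.2.

Theorem 5.1 now gives $T(\widehat J_T-J_T)=o_{\mathbb P}(\sigma^2)$ entrywise, which proves the first claim. Consider any subsequence along which $TJ_T/\sigma^2$ and $Q_T/\mathrm{tr}\,Q_T$ converge. Both limits are positive definite. Theorem 5.1 and the Cramér–Wold device give asymptotic normality of $S_T/\sigma$, and Slutsky's lemma gives the $\chi^2_d$ limit. $\square$

*Proof of Theorem 6.1.* Part (i) follows from Theorem 5.1, because $\widehat V_t=y_t$ satisfies Assumption 2.2.

For part (ii), write $\Delta=\Delta_T$. We have $\mathbb E\max_ty_t^2=o(\Delta^2)$. Step 2 of the proof of Theorem 5.1, applied to $V_t$ itself, gives $\max_t|S_t|=O_{\mathbb P}(\sigma)$. Thus $\widehat S^*$ is of exact order $\Delta$, $\widehat\delta=o_{\mathbb P}(\Delta)$ and $|\sum y_t|/\Delta\overset{\mathbb P}{\to}1$. It suffices to show that $H(y;\widehat\delta,1)=o_{\mathbb P}(\Delta^2)$.

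Since $\sum\mathbb E|y_t|\ge\Delta$, there is $L\ge0$ with $\sum\mathbb E(|y_t|-L)_+=\Delta$. Put $y_t''=y_t-\Pi_L(y_t)$ and $y_t'=\Pi_L(y_t)-\mathbb E\Pi_L(y_t)$. Lemma A.3 with $\tau_T=\Delta$ shows, as in Step 1, that $\mathbb P(\widehat V^*>L)\to1$, that $L=o(\Delta)$, and that $\sigma'=\|\sum y_t'\|_2=o(\Delta)$.

Apply Lemma A.4(i) to $y_t'$ with $\tau=\Delta$. The argument for (A.10), with $\Delta$ in place of $\sigma$, gives $\max_t|\pi_t|+\widehat V^*=o_{\mathbb P}(\widehat\delta)$. Also $\sum|y_t-y_t'|=\sum|\mu_t+y_t''-\mathbb Ey_t''|=O_{\mathbb P}(\Delta)$. By (A.3) and (A.4), with probability tending to one,

$$H(y;\widehat\delta,1)\le3\widehat\delta\,N_{\widehat\delta/2}(D)+o_{\mathbb P}(\Delta^2).$$

Let $d_j=2^{-j}\Delta$ for $j\ge1$. Monotonicity of $N$, (A.3) and Lemma A.1(iii) give

$$\mathbb E\sup_{0<d\le\Delta}dN_d(D)\le\mathbb E\sup_jH(D;d_j,1)\le\sigma'^2+2\sigma'\sum_jd_j=o(\Delta^2).$$

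This completes the proof. $\square$

## References

Andrews, D.W.K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59, 817–858.

Barndorff-Nielsen, O.E., Hansen, P.R., Lunde, A., Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. *Econometrica* 76, 1481–1536.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier* 20, 335–402.

Casini, A. (2021a). Theory of evolutionary spectra for heteroskedasticity and autocorrelation robust inference in possibly misspecified and nonstationary models. arXiv:2103.02981.

Casini, A. (2021b). The fixed-$b$ limiting distribution and the ERP of HAR tests under nonstationarity. arXiv:2111.14590.

Casini, A., Deng, T., Perron, P. (2021). Theory of low frequency contamination from nonstationarity and misspecification: consequences for HAR inference. arXiv:2103.01604.

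Casini, A., Perron, P. (2021). Prewhitened long-run variance estimation robust to nonstationarity. arXiv:2103.02235.

Cho, D.C., Frees, E.W. (1988). Estimating the volatility of discrete stock prices. *Journal of Finance* 43, 451–466.

de Jong, R.M., Davidson, J. (2000). Consistency of kernel estimators of heteroscedastic and autocorrelated covariance matrices. *Econometrica* 68, 407–423.

Dobrushin, R.L. (1956). Central limit theorem for nonstationary Markov chains, I. *Theory of Probability and Its Applications* 1, 65–80.

Dolgopyat, D., Hafouta, Y. (2023). A Berry–Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains. *Probability Theory and Related Fields* 186, 439–476.

Gordin, M.I. (1969). The central limit theorem for stationary processes. *Soviet Mathematics Doklady* 10, 1174–1176.

Hansen, B.E. (1992). Consistent covariance matrix estimation for dependent heterogeneous processes. *Econometrica* 60, 967–972.

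Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Mathematica* 52, 159–186.

Ibragimov, I.A. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications* 7, 349–382.

Ibragimov, R., Müller, U.K. (2010). $t$-statistic based correlation and heterogeneity robust inference. *Journal of Business and Economic Statistics* 28, 453–468.

Janson, S. (2021). A central limit theorem for $m$-dependent variables. arXiv:2108.12263.

Karandikar, R.L. (1995). On pathwise stochastic integration. *Stochastic Processes and their Applications* 57, 11–18.

Krasnosel'skii, M.A., Pokrovskii, A.V. (1989). *Systems with Hysteresis*. Springer.

Łochowski, R.M., Miłoś, P. (2013). On truncated variation, upward truncated variation and downward truncated variation for diffusions. *Stochastic Processes and their Applications* 123, 446–474.

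McLeish, D.L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability* 2, 620–628.

Müller, U.K. (2007). A theory of robust long-run variance estimation. *Journal of Econometrics* 141, 1331–1352.

Newey, W.K., West, K.D. (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55, 703–708.

Peligrad, M. (1985). An invariance principle for φ-mixing sequences. *Annals of Probability* 13, 1304–1313.

Peligrad, M., Shao, Q.-M. (1995). Estimation of the variance of partial sums for ρ-mixing random variables. *Journal of Multivariate Analysis* 52, 140–157.

Raikov, D.A. (1938). On a connection between the central limit law of the theory of probability and the law of large numbers. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 2, 323–338.

Utev, S.A. (1990). On the central limit theorem for φ-mixing arrays of random variables. *Theory of Probability and Its Applications* 35, 131–139.

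Williams, B., Hafouta, Y. (2026). Berry–Esseen bounds for statistics of non-stationary, φ-mixing random variables. arXiv:2604.03712.
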